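# Leaf Resampling: The Exact Mixing Profile of the Critical Beta-Splitting Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leaf resampling, which deletes a random leaf and reinserts it from its conditional law, is the basic Gibbs sampler for random phylogenetic trees. For uniform cladograms it was recently shown to mix in order $n^2$ steps, answering a question of Aldous. However, the known arguments need uniform insertion or a commutation relation, and the critical beta-splitting tree has neither. We start from the observation that the splitting rates of this tree are the Shapley kernel, so that the least squares approximations behind the Faith-Shap interaction index diagonalize the motion of a single split. By extending the kernel to whole histories of insertions and deletions, we then pass from one split to the entire tree with its edge lengths. We obtain the worst-case total variation and separation distances exactly, for every number of leaves and every number of steps. The relaxation time is $\binom n2$, and the distance after $cn^2$ steps tends to $1-\prod_{j\ge1}(1-e^{-2jc})^3$. We further show that, without edge lengths, the relaxation time has order $n^2$ for every beta-splitting model.

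## 1 Introduction

A simple way to move through a space of trees is to remove one leaf and attach it somewhere else. Aldous [2] asked how quickly this chain mixes when the target is the uniform law on cladograms with $n$ leaves, and he placed the answer between $n^2$ and $n^3$. Schweinsberg [18] showed that the relaxation time has order $n^2$. Féray and Teyssier [11] recently proved the same for the mixing time.

The uniform law is the case $\beta=-3/2$ of the beta-splitting family [1]. The member proposed as a match for the imbalance of real phylogenies is the *critical* one, $\beta=-1$. It has canonical edge lengths and an explicit rule for inserting a leaf [3, 4], and hence a canonical leaf resampling chain.

The existing methods do not cover this chain. The arguments of [2, 11, 18] concern insertion on a uniformly chosen edge, whereas the critical rule depends on every edge length and clade size along a path from the root. The algebraic method of [10, 12] needs a commutation relation between insertion and deletion, which already fails for three leaves. Thus Aldous's mixing question has remained open for the critical tree. We have not found it posed separately in print, and we know of no earlier bound on the mixing or relaxation time.

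In this work, we approach the question from cooperative game theory. Tsai, Yeh and Ravikumar [20] define the Faith-Shap index through polynomial least squares approximations of a set function. They show that the Shapley kernel is the only weighting for which these approximations are symmetric, are efficient, and ignore dummy players. This kernel is exactly the splitting rate of the critical tree, and the identities behind the dummy property are exactly the rule by which a new leaf passes a split. As a result, the faithful approximations commute with the resampling of a split.

A tree has $n-1$ interacting splits, and our main step is to show that a one-split calculation still determines its distance from equilibrium. We prove that, from any starting tree, the law after $t$ steps dominates an explicit multiple of the stationary law, and that this multiple is optimal. The result is an exact formula whose coefficients are differences of Faith-Shap indices. We then use the dummy identity again to determine the order of the relaxation time on cladograms for every $\beta>-2$.

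## 2 Preliminaries

### 2.1 Notations

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and $h_m=\sum_{j\le m}1/j$. A *split* of a set is an unordered partition of it into two nonempty parts. For a reversible kernel $P$ with stationary law $\pi$, put

$$d(t)=\sup_x\|P^t(x,\cdot)-\pi\|_{\rm TV},\qquad \operatorname{sep}(t)=\sup_x\sup_{\pi(E)>0}\Big(1-\frac{P^t(x,E)}{\pi(E)}\Big),$$

so that $d(t)\le\operatorname{sep}(t)$. The mixing time is $t_{\rm mix}(\varepsilon)=\min\{t:d(t)\le\varepsilon\}$. The relaxation time $t_{\rm rel}$ is the supremum of $\operatorname{Var}_\pi f/\langle f,(I-P)f\rangle_\pi$ over nonconstant $f\in L^2(\pi)$. We use *steps* for the time of the chain and *height* for distance from the root of a tree.

### 2.2 Definitions

We first recall the least squares problem of [20]. A *game* is a real function on the subsets $S$ of $[n]$. Let $\mathcal P_\ell$ be the span of the games $\mathbf 1[T\subseteq S]$ with $|T|\le\ell$.

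**Definition 1.** (Faithful approximation) The *Shapley kernel* is

$$\mu(a,b)=\frac{(a-1)!\,(b-1)!}{(a+b-1)!},\qquad a,b\ge1,$$

and $\mu(A,B)$ means $\mu(|A|,|B|)$. For $1\le\ell\le n$, the *faithful approximation* $F_\ell v$ of a game $v$ is the unique minimizer of

$$\sum_{\emptyset\ne S\subsetneq[n]}\mu(S,[n]\setminus S)\,\big(v(S)-p(S)\big)^2$$

among $p\in\mathcal P_\ell$ that agree with $v$ at $\emptyset$ and $[n]$. Its coefficient of $\mathbf 1[T\subseteq S]$ is the *Faith-Shap index* $\mathcal E_T(v,\ell)$.

For the unanimity game $u(S)=\mathbf 1[S=[n]]$, the closed form in [20, Theorem 19] gives

$$\mathcal E_{\{1\}}(u,\ell)=(-1)^{\ell-1}\frac{\ell}{\ell+1}\binom{n-1}{\ell}\Big/\binom{n+\ell-1}{\ell+1}.\tag{1}$$

The proof of the dummy axiom in [20] rests on two identities:

$$\mu(a+1,b)+\mu(a,b+1)=\mu(a,b),\qquad \mu(a+1,b)=\frac a{a+b}\,\mu(a,b).\tag{2}$$

Next, we recall the tree.

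**Definition 2.** (Critical tree) A *timed tree* on a finite set $V$ is a right-continuous path $(Y_s)_{s\ge0}$ of partitions of $V$. It starts at $\{V\}$, splits one block in two at each jump, and ends in singletons. The *critical beta-splitting law* $\pi_V$ is that of the Markov process in which each block undergoes each split $\{A,B\}$ at rate $\mu(A,B)$.

This is the tree $\mathrm{CTCS}(n)$ of [3, 4], with exchangeable labels and no distinction between left and right. A block of size $m$ splits at total rate $h_{m-1}$.

**Definition 3.** (Leaf resampling) To *delete* leaf $i$ from a tree $T$, restrict every partition to the other leaves; call the result $T_{-i}$. To *insert* a new leaf $i$, choose a uniform *parent* $j$ among the existing leaves. Leaf $i$ stays in the block of $j$ until it detaches and becomes a singleton. It detaches at rate $1/m$, where $m$ is the current size of that block without $i$. One step of the *leaf resampling chain* $P$ deletes a uniform $i\in[n]$ and inserts it again.

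Aldous and Janson [4, Theorems 2.3–2.4 and Remark 2.5] show that deletion maps $\pi_V$ to $\pi_{V\setminus i}$, and that insertion maps $\pi_{V\setminus i}$ to $\pi_V$. Hence, under $\pi=\pi_{[n]}$,

$$Pf=\frac1n\sum_i\mathbb E[f\mid T_{-i}],\qquad \langle f,(I-P)f\rangle_\pi=\frac1n\sum_i\mathbb E\operatorname{Var}(f\mid T_{-i}).\tag{3}$$

In particular, $P$ is reversible and positive semidefinite.

**Definition 4.** (Beta-splitting cladograms) A *cladogram* is a timed tree with its heights forgotten. For $\beta>-2$, let

$$w(a,b)=\int_0^1z^{a+\beta}(1-z)^{b+\beta}\,dz.$$

The *$\beta$-splitting law* chooses the root split $\{A,B\}$ with probability proportional to $w(|A|,|B|)$, and continues independently in $A$ and $B$. Its *cladogram chain* is defined by Eqn. (3) under this law.

These laws are consistent under deletion [1]. The weights $w$ satisfy the first identity in Eqn. (2), and $w=\mu$ when $\beta=-1$.

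## 3 Background: Mixing of Leaf Resampling

In this section, we recall the two existing lines of work. Table 1 compares the known orders with our results.

| Target law | Relaxation time | Total variation mixing |
|---|---|---|
| Uniform cladograms | $\Theta(n^2)$ [2, 18] | $\Theta(n^2)$ [11] |
| Critical timed trees | exactly $\binom n2$ (Theorem 9) | exact for all $n,t$ (Theorem 9) |
| $\beta$-splitting cladograms, all $\beta>-2$ | $\Theta(n^2)$ (Theorem 10) | not determined here |

*Table 1: Rates of convergence for leaf resampling.*

**Couplings and Paths:** Aldous [2] and Féray and Teyssier [11] couple two copies of the uniform chain, and Schweinsberg [18] uses distinguished paths. These arguments determine orders of magnitude. Their caveat is that they rely on all edges being equally likely to receive the leaf.

**Commutation Relations:** Fulman [12] and Féray and Rivera-Lopez [10] treat families in which "insert, then delete" is a linear combination of "delete, then insert" and the identity. This yields eigenvalues and separation distances. It also forces the spectrum to be finite, by induction on $n$.

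**Challenge: Continuous Spectrum:** For the critical tree, the spectrum of $P$ contains an interval already when $n=3$, as we show in Section 6. So the question is what can replace the commutation relation.

## 4 Faithful Approximation and Exact Mixing

### 4.1 Resampling a Single Split

Suppose that $S$ is one side of the root split and that leaf $i$ is resampled. If $i$ reaches the split, it joins each side with probability proportional to its size. This suggests the operators

$$(R_iv)(S)=\frac{|S\setminus i|}{n-1}\,v(S\cup i)+\Big(1-\frac{|S\setminus i|}{n-1}\Big)v(S\setminus i),\qquad R=\frac1n\sum_iR_i .$$

Put $\lambda_\ell=1-\dfrac{\ell(\ell-1)}{n(n-1)}$, with the convention $0^0=1$.

**Proposition 5.** *For every $i$ and $\ell$, we have $R_iF_\ell=F_\ell R_i$. For $2\le\ell\le n$, the game $e_\ell=F_\ell u-F_{\ell-1}u$ satisfies $Re_\ell=\lambda_\ell e_\ell$.*

To follow several steps at once, we regard each reinserted leaf as a new individual.

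**Definition 6.** (Schedule) A *schedule* is a sequence $W=(V_0,\dots,V_r)$ of nonempty finite sets. Each is obtained from the previous one by deleting one individual or inserting one never seen before. Its *genealogy* gives each inserted individual an independent uniform parent among those present just before the insertion. *Fixation* is the event that all of $V_r$ descends from one member of $V_0$, where an individual counts as its own descendant. We write $q(W)$ for its probability.

The labels chosen in $t$ steps of $P$ determine a schedule with $r=2t$. Let $q_t$ be the average of $q(W)$ over these labels. This is the fixation probability of the Moran model, so the last expression below is classical [15, 19]. We derive it from Proposition 5.

**Proposition 7.** *For all $t\ge0$,*

$$1-q_t=n\sum_{\ell=2}^n\big(\mathcal E_{\{1\}}(u,\ell-1)-\mathcal E_{\{1\}}(u,\ell)\big)\lambda_\ell^t=\sum_{\ell=2}^n(-1)^\ell(2\ell-1)\Big(\prod_{j=1}^{\ell-1}\frac{n-j}{n+j}\Big)\lambda_\ell^t .$$

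### 4.2 From One Split to the Whole Tree

Fixation removes every split of the starting tree. It does not remove the influence of that tree, because the old splits affected the heights at which the new ones were created. The following theorem shows that $q(W)$ is nevertheless the right quantity.

**Theorem 8.** (Optimal minorization) *Let $P_W(x,\cdot)$ be the law obtained by applying the insertions and deletions of a schedule $W$ to a timed tree $x$ on $V_0$. Then, for every $x$ and every event $E$,*

$$P_W(x,E)\ \ge\ q(W)\,\pi_{V_r}(E).$$

*Moreover, $\sup_x\|P_W(x,\cdot)-\pi_{V_r}\|_{\rm TV}=1-q(W)$.*

Since the schedule is arbitrary, this also covers systematic scans and updates of several leaves at a time. The proof reads the entire history by height instead of by step. In that direction the history is a fragmentation of the set of all individuals, and its rates extend the Shapley kernel. We can now state our main result.

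**Theorem 9.** (Exact mixing) *For leaf resampling on the critical tree, for all $n\ge2$ and $t\ge0$,*

$$d(t)=\operatorname{sep}(t)=\sum_{\ell=2}^n(-1)^\ell(2\ell-1)\Big(\prod_{j=1}^{\ell-1}\frac{n-j}{n+j}\Big)\Big(1-\frac{\ell(\ell-1)}{n(n-1)}\Big)^t.\tag{4}$$

*The relaxation time is exactly $\binom n2$. For every $c>0$,*

$$\lim_{n\to\infty}d(\lfloor cn^2\rfloor)=1-\prod_{j\ge1}\big(1-e^{-2jc}\big)^3.\tag{5}$$

The limit is continuous and decreases strictly from $1$ to $0$. So there is no cutoff, and $t_{\rm mix}(\varepsilon)\sim c_\varepsilon n^2$, where $c_\varepsilon$ makes the limit equal to $\varepsilon$. For instance, $c_{1/4}\approx1.24$.

## 5 Relaxation of General Beta-Splitting Cladograms

The exact formula uses both identities in Eqn. (2). The first identity holds for every $\beta$, and it is enough to reduce the spectral gap of a cladogram to that of one split.

**Theorem 10.** *For every $\beta\in(-2,\infty)$, there are constants $c_\beta,C_\beta>0$ such that the cladogram chain satisfies*

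$$c_\beta n^2\le t_{\rm rel}\le C_\beta n^2\qquad\text{for all }n\ge3.$$

*For $\beta=-1$, we have $t_{\rm rel}\le\binom n2$.*

The case $\beta=-3/2$ is the rooted form of the result of [2, 18].

## 6 Contrasting the Critical Chain with Commuting Chains

In this section, we illustrate with three leaves why neither a renewal argument nor a commutation relation gives Theorem 9.

**Example 1:** Start with leaves $1,2$ that split at height $s$. Insert $3$ and then delete $1$, so that $q(W)=1/2$. The height $\tau$ of the remaining split has law

$$\tfrac12e^{-s/2}\,\delta_s(d\tau)+\tfrac12e^{\min(s,\tau)/2}\,e^{-\tau}d\tau .$$

This dominates half of the stationary law $e^{-\tau}d\tau$, as Theorem 8 predicts. However, given fixation, $\tau$ has hazard rate $1/2$ below $s$. So the tree is not stationary given fixation.

**Example 2:** Now delete a uniform leaf among the three. The kernel on heights becomes

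$$K(s,d\tau)=\tfrac13\big(1+e^{-s/2}\big)\delta_s(d\tau)+\tfrac13e^{\min(s,\tau)/2}e^{-\tau}d\tau .$$

The second term is a Hilbert–Schmidt operator on $L^2(e^{-s}ds)$. By Weyl's theorem, the essential spectrum of $K$ is therefore $[1/3,2/3]$. On functions that ignore labels, the chain $P$ with $n=3$ is the product of the same two operators in the other order, so it has the same nonzero spectrum. This rules out a commutation relation.

## 7 Related work

**Related work on random trees:** The critical tree is studied in [3, 4, 5]. Aldous and Janson [3, Section 5.2] remark that they had not yet been able to draw asymptotic results from the insertion rule. Up to a deterministic change of height, this rule is the tree-generating part of Neal's Dirichlet diffusion tree [17], so Theorem 9 also applies to that prior on trees. Diffusion limits of the uniform chain are constructed in [13, 14].

**Least squares in game theory:** The regression form of the Shapley value is due to Charnes et al. [7], and its extension to all orders is due to [20]. The identities in Eqn. (2) appear independently in [20] and in [4]. We have not seen the two settings connected before.

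**Techniques for Markov chains:** The polynomial eigenfunctions of the Moran model go back to Karlin and McGregor [15]. The limit in Eqn. (5) is the tail, at time $2c$, of the absorption time of Kingman's coalescent [19]. What is new in Theorem 9 is that these classical quantities give the distance to equilibrium of the tree chain. Our proof uses a one-sided form of the intertwinings of Diaconis and Fill [8], and a planar duality in the spirit of Arratia's duality for coalescing walks [6]. The induction in Theorem 10 is a variance decomposition of the kind used by Lu and Yau [16].

## 8 Conclusion

We have determined exactly how fast leaf resampling mixes on the critical beta-splitting tree. Faithful approximation solves the problem for one split, and a time-reversible extension of the Shapley kernel transfers the answer to the whole tree. For cladograms, we have found the order of the relaxation time throughout the beta-splitting family. We have not determined the total variation mixing time of those chains. Even at $\beta=-1$, the cladogram chain differs from the shape of the timed chain, since it effectively redraws all heights at every step.

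## Appendix A. Organization

Appendix B extends the Shapley kernel to schedules. Appendices C and D prove the propositions and the theorems. Appendix E proves three claims used in Appendix D.

## Appendix B. Auxiliary Theoretical Results

Fix a schedule $W=(V_0,\dots,V_r)$ and let $\Omega=\bigcup_kV_k$. For $C\subseteq\Omega$, write $C_k=C\cap V_k$. If $i$ is inserted at step $k$, put $m_i(C)=|C_{k-1}|$.

A nonempty $C$ is *connected* if the indices $k$ with $C_k\neq\emptyset$ form an interval. The first and last nonempty $C_k$ are then its *first set* and *last set*. Members outside the first set are its *newcomers*, and each newcomer has $m_i(C)\ge1$. After dropping empty sets and repetitions, $(C_k)$ is a schedule, so $C$ has a genealogy and a fixation probability $q(C)$. A connected set is *spanning* if it meets both $V_0$ and $V_r$.

**Definition 11.** (Extended kernel) For a connected $C$ whose first set has size $a$, put

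$$N(C)=(a-1)!\prod_{i\text{ newcomer of }C}m_i(C).$$

A split $\{D,D'\}$ of $C$ is *admissible* if both parts are connected. Its weight is

$$\omega(D,D')=\frac{N(D)\,N(D')}{N(C)}.$$

An admissible split is *free* if one part contains the whole first set of $C$. The earliest member of the other part is then its *founder*.

When $r=0$, the weight $\omega$ is the Shapley kernel.

**Lemma 12.** *Draw the genealogy of a connected set $C$.*

*(a) Let $\{A,B\}$ be a split of its first set. The descendants of $A$ and of $B$ form an admissible split. Each admissible split that extends $\{A,B\}$ arises with probability $\omega(D,D')/\mu(A,B)$.*

*(b) Let $i$ be a newcomer. The descendants of $i$ and their complement form a free split with founder $i$. Each such split arises with probability $m_i(C)\,\omega(D,D')$.*

*In both cases, given the split, the parents within each part are distributed as the genealogy of that part.*

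*Proof.* A part that has died out gains no further members, so both parts are connected. A prescribed split arises exactly when each newcomer $j$, other than the founder in (b), picks its parent in its own part $E(j)$. This has probability $\prod_jm_j(E(j))/m_j(C)$, which is the stated expression by the definition of $N$. Conditioning on this product event leaves the choices independent and uniform within the parts. ∎

**Lemma 13.** (Time reversal) *For connected $C$, both $N(C)$ and $q(C)$ are unchanged when the schedule is reversed. Hence so is $\omega$.*

*Proof.* A *cyclic history* assigns a cyclic order to each nonempty $C_k$, so that consecutive orders agree on their common elements. It is specified by an arbitrary order on the first set and an arbitrary predecessor for each newcomer at its insertion. Thus there are $N(C)$ cyclic histories, and this count does not depend on the direction of time.

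Choose a cyclic history uniformly. The predecessors at insertions are independent and uniform, so they form the genealogy of $C$. Reading backwards, the successors at deletions likewise form the genealogy of the reversed schedule.

Give each member of the first set a token. When an individual is deleted, pass its tokens to its successor. The final holders are then exactly the ancestors of the first set in the reversed genealogy.

We claim that, at every step, the surviving families of the forward genealogy are the arcs that run from one holder to just before the next. This holds initially. An inserted individual holds no token and sits directly after its parent, so it lies in its parent's arc. Deleting a non-holder only shortens an arc. If a holder is deleted and its successor is a non-holder, the successor now starts the same family. If the successor is a holder, a one-member family dies and one holder disappears. This proves the claim.

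Hence the number of surviving families is the same in the two genealogies. In particular, their fixation events coincide. ∎

For a collection $\Pi$ of disjoint connected sets, define

$$Q(\Pi)=\begin{cases}1&\text{if no member is spanning},\\ q(C)&\text{if }C\text{ is the only spanning member},\\ 0&\text{if at least two members are spanning}.\end{cases}$$

**Lemma 14.** *Let $C$ be connected. In (a) and (b), let $\{A,B\}$ be a split of its first set or of its last set, and let $\sum^*$ run over the admissible splits of $C$ that induce $\{A,B\}$ there.*

*(a) $\sum^*\omega(D,D')=\mu(A,B)$.*

*(b) If $C$ is spanning, then $\sum^*\omega(D,D')\,Q(\{D,D'\})=\mu(A,B)\,q(C)$.*

*(c) If $C$ is spanning, then $\sum_{\rm free}\omega(D,D')\big(Q(\{D,D'\})-q(C)\big)\ge0$.*

*Proof.* By Lemma 13, it suffices to prove (a) and (b) for the first set. Part (a) says that the probabilities in Lemma 12(a) sum to one.

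For (b), condition on the split in Lemma 12(a). Both parts meet $V_0$. If both meet $V_r$, fixation is impossible. If only $D$ does, fixation has conditional probability $q(D)$. In either case the conditional probability is $Q(\{D,D'\})$, and averaging gives (b).

For (c), fix a newcomer $i$ and condition on its set of descendants $D$, which is not spanning. If $D'$ is spanning, fixation in $C$ implies fixation in $D'$, because ancestral lines of $D'$ stay in $D'$. If $D'$ is not spanning, then $Q(\{D,D'\})=1$. In either case the conditional probability of fixation is at most $Q(\{D,D'\})$. By Lemma 12(b), the terms of (c) with founder $i$ therefore have a nonnegative sum. Now sum over $i$. ∎

Apply $W$ to a timed tree $x$, but keep deleted individuals in the tree as inactive leaves. They are never chosen as parents and are not counted in detachment rates. This gives a path $(\Pi_s)_{s\ge0}$ of partitions of $\Omega$, with $\Pi_0=\{\Omega\}$. Its restriction $Y_s=\Pi_s|_{V_r}$ has law $P_W(x,\cdot)$.

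**Lemma 15.** *The process $(\Pi_s)$ is Markov and has connected blocks. Between the split heights of $x$, each block undergoes each free split $\{D,D'\}$ at rate $\omega(D,D')$. At a height where $x$ makes the split $\{A,B\}$, the block containing $A\cup B$ undergoes an admissible split extending $\{A,B\}$, chosen with probability $\omega(D,D')/\mu(A,B)$.*

*Proof.* Add the individuals in order of insertion. Condition on the path of those that precede $i$, and on the history of $i$ up to height $s$. Suppose $i$ has not detached and lies in block $C$. Its possible parents are the $m_i(C)$ members of $C$ that were active at its insertion. They have shared one block up to height $s$, so they give the observed history the same likelihood. The parent is thus uniform among them.

Consequently, $i$ detaches at rate $1/m_i(C)$. When the earlier members of $C$ split, $i$ follows a uniform one of these $m_i(C)$ members. Moreover, $i$ has detached exactly when its block contains no earlier individual. These rules depend only on the current partition, and $i$ does not affect earlier individuals. By induction, the process is Markov.

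Each jump begins with a split of $x$ or a detachment, and the later members of the block then follow uniform parents. Lemma 12 shows that the resulting blocks are connected, and gives the stated probabilities and rates. ∎

## Appendix C. Proof of Propositions

### C.1 Proof of Proposition 5

Let $\mathcal G_0$ be the space of games that vanish at $\emptyset$ and $[n]$, with the inner product

$$\langle v,v'\rangle=\sum_{\emptyset\ne S\subsetneq[n]}\mu(S,[n]\setminus S)\,v(S)\,v'(S).$$

The normal equations characterize $F_\ell v$ as the element of $\mathcal P_\ell$ whose residual $v-F_\ell v$ lies in $\mathcal G_0$ and is orthogonal to $\mathcal P_\ell\cap\mathcal G_0$.

The operator $R_i$ has three properties.

1. It does not change values at $\emptyset$ and $[n]$.
2. It preserves $\mathcal P_\ell$. It fixes $\mathbf 1[T\subseteq S]$ if $i\notin T$, and otherwise maps it to $\mathbf 1[T\setminus i\subseteq S]\,|S\setminus i|/(n-1)$.
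3. It is self-adjoint on $\mathcal G_0$, since Eqn. (2) gives the detailed balance relation $b\,\mu(a+1,b)=a\,\mu(a,b+1)$.

Therefore $R_iF_\ell v$ satisfies the normal equations for $R_iv$, which proves the first statement.

By uniqueness of the minimizer, $e_\ell$ is invariant under permutations, so it is a polynomial in $a=|S|$ of degree at most $\ell$. It lies in $\mathcal G_0$ and is orthogonal to $\mathcal P_{\ell-1}\cap\mathcal G_0$. By properties 1–3, the same holds for $Re_\ell$. On functions of $a$,

$$Rv(a)=v(a)+\frac{a(n-a)}{n(n-1)}\big(v(a+1)-2v(a)+v(a-1)\big).\tag{6}$$

Comparing leading coefficients shows that $Re_\ell-\lambda_\ell e_\ell\in\mathcal P_{\ell-1}$. This game is then orthogonal to itself, so it is zero. ∎

### C.2 Proof of Proposition 7

The set of labels that descend from individual $1$ is a Markov chain with transition operator $R$, started at $\{1\}$. By symmetry, $q_t=n\,(R^tu)(\{1\})$. We have $u=F_nu=F_1u+\sum_{\ell\ge2}e_\ell$, and $F_1u(S)=|S|/n$ is fixed by $R$. Since $F_\ell u(\{1\})=\mathcal E_{\{1\}}(u,\ell)$, Proposition 5 gives the first equality.

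For the second, rewrite Eqn. (1) as

$$n\,\mathcal E_{\{1\}}(u,\ell)=(-1)^{\ell-1}\,\ell\prod_{j=1}^{\ell-1}\frac{n-1-j}{n+j}.$$

Subtract consecutive terms and use $\ell(n-\ell)+(\ell-1)(n+\ell-1)=(2\ell-1)(n-1)$. ∎

## Appendix D. Proof of Theorems

### D.1 Proof of Theorem 8

**Minorization.** Let $G$ be the generator of $(\Pi_s)$ between the split heights of $x$. Let $J$ be its transition matrix at one such height, taken to be the identity on partitions to which that split does not apply. Let $L$ be the generator of the critical fragmentation of $V_r$. All three are finite matrices. Define

$$\Lambda(\Pi,y)=Q(\Pi)\,\mathbf 1\big[\Pi|_{V_r}=y\big].$$

**Claim 16.** *Entrywise, $G\Lambda\ge\Lambda L$ and $J\Lambda\ge\Lambda$.*

By Claim 16,

$$e^{sG}\Lambda-\Lambda e^{sL}=\int_0^se^{zG}\,(G\Lambda-\Lambda L)\,e^{(s-z)L}\,dz\ \ge\ 0 .$$

The transition matrix of $\Pi$ from height $s$ to height $s'$ is a product of matrices of the forms $e^{zG}$ and $J$. Moving $\Lambda$ through this product gives

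$$\mathbb E\big[Q(\Pi_{s'})\,\mathbf 1[Y_{s'}=y']\ \big|\ \Pi_s\big]\ \ge\ Q(\Pi_s)\,e^{(s'-s)L}(Y_s,y').$$

Let $0=s_0<s_1<\dots<s_k$ and $y_0=\{V_r\}$. We use $Q\le1$ and then apply this inequality from the last height down to the first:

$$\mathbb P(Y_{s_j}=y_j\ \forall j)\ \ge\ \mathbb E\big[Q(\Pi_{s_k})\,\mathbf 1[Y_{s_j}=y_j\ \forall j]\big]\ \ge\ Q(\Pi_0)\prod_{j=1}^ke^{(s_j-s_{j-1})L}(y_{j-1},y_j).$$

Since $Q(\Pi_0)=q(W)$, this is the asserted inequality for events that depend on finitely many heights. These events form a generating algebra, so the monotone class theorem extends the inequality to all events. It follows that the total variation distance is at most $1-q(W)$.

**Optimality.** Take $x$ with all its splits below height $\varepsilon$. Let $E_\varepsilon$ be the event that the root split has height at most $\varepsilon$. Detachment rates are at most $1$, so with probability at least $1-r\varepsilon$ no inserted leaf detaches by height $\varepsilon$. In that case the blocks of $Y_\varepsilon$ are the surviving families. Hence

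$$P_W(x,E_\varepsilon)\ge1-q(W)-r\varepsilon,\qquad \pi_{V_r}(E_\varepsilon)\le h_{|V_r|-1}\,\varepsilon.\tag{7}$$

Now let $\varepsilon\to0$. ∎

### D.2 Proof of Theorem 9

**Distances.** Condition on the $t$ chosen labels and apply Theorem 8. Renaming the final individuals by their labels turns $\pi_{V_r}$ into $\pi$. Averaging gives $P^t(x,\cdot)\ge q_t\pi$, so $\operatorname{sep}(t)\le1-q_t$. The tree and the event in Eqn. (7) do not depend on the chosen labels, so averaging Eqn. (7) gives $d(t)\ge1-q_t$. Since $d\le\operatorname{sep}$, Proposition 7 yields Eqn. (4).

**Relaxation time.** For bounded $f$ with mean zero,

$$\langle f,P^tf\rangle_\pi\le2\|f\|_\infty^2\,d(t)=O(\lambda_2^t).$$

So the spectral measure of $f$ is supported in $[0,\lambda_2]$. Such functions are dense among those of mean zero, which gives $t_{\rm rel}\le1/(1-\lambda_2)=\binom n2$.

For the converse, let $f=|A|\,|B|\,\mathbf 1_{E_\varepsilon}$, where $\{A,B\}$ is the root split. Start in $E_\varepsilon$. If the deletion empties a side, the corresponding move of $R$ gives $a(n-a)=0$. Otherwise the reinserted leaf reaches the split with probability at least $1-\varepsilon$, independently of its parent, and the split then moves according to $R$.

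By Eqn. (6), $a(n-a)$ is an eigenfunction of $R$ with eigenvalue $\lambda_2$. As $f\ge0$, we obtain $Pf\ge(1-\varepsilon)\lambda_2f$ everywhere. By Cauchy–Schwarz, $\pi(f)^2\le\varepsilon h_{n-1}\,\pi(f^2)$. Thus, for small $\varepsilon$,

$$t_{\rm rel}\ \ge\ \frac{1-\varepsilon h_{n-1}}{1-(1-\varepsilon)\lambda_2},$$

and we let $\varepsilon\to0$.

**Limit profile.** The $\ell$-th term of Eqn. (4) has absolute value at most $(2\ell-1)e^{-t\ell(\ell-1)/n^2}$. By dominated convergence, the limit is $\sum_{\ell\ge2}(-1)^\ell(2\ell-1)e^{-c\ell(\ell-1)}$. Jacobi's identity

$$\prod_{j\ge1}(1-z^j)^3=\sum_{k\ge0}(-1)^k(2k+1)z^{k(k+1)/2},$$

with $z=e^{-2c}$, gives Eqn. (5). ∎

### D.3 Proof of Theorem 10

**Critical case.** The timed tree without $i$ determines the cladogram without $i$, and further conditioning reduces expected variance. By Eqn. (3), a function of the cladogram therefore has at least as large a Dirichlet form in the cladogram chain as in the timed chain. Theorem 9 gives $t_{\rm rel}\le\binom n2$.

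**Upper bound.** Let $\nu(A)\propto w(|A|,n-|A|)$ be a probability law on the nonempty proper subsets of $[n]$. The root split $\sigma$ equals $\{A,[n]\setminus A\}$ with probability $2\nu(A)$. For $a+b=n-1$, put

$$p_a=\frac{w(a+1,b)}{w(a,b)}=\frac{a+\beta+1}{n+2\beta+1},\qquad \mathcal D(g)=\sum_i\sum_{\substack{A\subseteq[n]\setminus i\\1\le|A|\le n-2}}\nu(A)\,p_{|A|}\,\big(g(A\cup i)-g(A)\big)^2 .$$

**Claim 17.** *There is $C_\beta$ such that $\operatorname{Var}_\nu g\le C_\beta\, n\,\mathcal D(g)$ for all $n\ge3$ and all $g$ invariant under complementation.*

We prove by induction that

$$\operatorname{Var}f\le C_\beta\,n\sum_i\mathbb E\operatorname{Var}(f\mid T_{-i}).\tag{8}$$

For $n\le2$ there is only one cladogram. For $n\ge3$, let $g=\mathbb E[f\mid\sigma]$, viewed as a function of either side of the split, and let $f_i=\mathbb E[f\mid\sigma,T_{-i}]$. Given $\sigma$, the two subtrees are independent smaller $\beta$-splitting cladograms. The Efron–Stein inequality and the induction hypothesis give

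$$\mathbb E\operatorname{Var}(f\mid\sigma)\le C_\beta\,n\sum_i\mathbb E\operatorname{Var}(f\mid\sigma,T_{-i}).\tag{9}$$

Fix $i$ and a split $\{A,B\}$ of $[n]\setminus i$. Let $\xi$ be a cladogram with this root split, and let $\theta(\xi)$ be the product of the probabilities of its two subtrees. By consistency,

$$\mathbb P(\sigma=\{A\cup i,B\},\,T_{-i}=\xi)=2\nu(A\cup i)\,\theta(\xi),\qquad \mathbb P(\sigma=\{A,B\cup i\},\,T_{-i}=\xi)=2\nu(A)\,\theta(\xi).$$

Call these probabilities $\alpha$ and $\alpha'$, and let $\phi(\xi)$ and $\phi'(\xi)$ be the corresponding values of $f_i$. Whatever the conditional mean given $T_{-i}=\xi$, these two outcomes contribute to $\mathbb E\operatorname{Var}(f_i\mid T_{-i})$ at least

$$\frac{\alpha\alpha'}{\alpha+\alpha'}\big(\phi(\xi)-\phi'(\xi)\big)^2=2\nu(A)\,p_{|A|}\,\theta(\xi)\big(\phi(\xi)-\phi'(\xi)\big)^2 .$$

The equality uses the dummy identity $w(a+1,b)+w(a,b+1)=w(a,b)$.

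The $\theta$-averages of $\phi$ and $\phi'$ are $g(A\cup i)$ and $g(A)$. Jensen's inequality, summed over $i$ and the unordered splits $\{A,B\}$, gives

$$\sum_i\mathbb E\operatorname{Var}(f_i\mid T_{-i})\ge\mathcal D(g).\tag{10}$$

Finally,

$$\operatorname{Var}f=\operatorname{Var}_\nu g+\mathbb E\operatorname{Var}(f\mid\sigma),\qquad \mathbb E\operatorname{Var}(f\mid T_{-i})=\mathbb E\operatorname{Var}(f_i\mid T_{-i})+\mathbb E\operatorname{Var}(f\mid\sigma,T_{-i}).$$

Claim 17 and Eqns. (9) and (10) now give Eqn. (8). By Eqn. (3), $t_{\rm rel}\le C_\beta n^2$.

**Lower bound.** We use the following fact.

**Claim 18.** *For some $k=k(\beta)$, the subtrees spanned by two disjoint sets of $k$ leaves are dependent.*

For functions $\psi,\psi'$ of a cladogram on $[k]$, let $\kappa(\psi,\psi')$ be their covariance when evaluated on two disjoint ordered $k$-tuples of leaves. By consistency and exchangeability, $\kappa$ is a symmetric bilinear form that does not depend on $n$. By Claim 18 and polarization, $\kappa(\psi,\psi)\ne0$ for some $\psi$ with $|\psi|\le1$.

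Let $f$ be the average of $\psi$ over all ordered $k$-tuples of distinct leaves. The fraction of pairs of tuples that intersect tends to zero, so $\operatorname{Var}f\to\kappa(\psi,\psi)$, which must therefore be positive. Only a fraction $k/n$ of the tuples contain $i$, so $\operatorname{Var}(f\mid T_{-i})\le k^2/n^2$. Eqn. (3) gives $t_{\rm rel}\ge c_\beta n^2$ for large $n$. Since $t_{\rm rel}\ge1$ always, we can decrease $c_\beta$ to cover all $n\ge3$. ∎

## Appendix E. Proof of Claims

### E.1 Proof of Claim 16

Fix $\Pi$ and let $y=\Pi|_{V_r}$. If $Q(\Pi)=0$, the rows of $\Lambda$ and $\Lambda L$ at $\Pi$ vanish, while those of $G\Lambda$ and $J\Lambda$ are nonnegative. So assume $Q(\Pi)>0$. Then at most one block is spanning. Splitting a non-spanning block leaves $Q$ unchanged, and splitting the spanning block into $\{D,D'\}$ changes it to $Q(\{D,D'\})$.

**Splits of $x$.** Let $C$ be the block that $J$ splits; it meets $V_0$. If $C$ is not spanning, it misses $V_r$, so neither $Q$ nor $y$ changes. If $C$ is spanning, an outcome that changes $y$ has two spanning parts and hence has $Q=0$. Lemma 14(b) shows that the expected new value of $Q$ is $q(C)$. In both cases $(J\Lambda)(\Pi,\cdot)=\Lambda(\Pi,\cdot)$.

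**Entries with $y'\ne y$.** Both $(G\Lambda)(\Pi,y')$ and $(\Lambda L)(\Pi,y')$ vanish unless $y'$ comes from $y$ by a split $\{A,B\}$ of $C_r$, for some block $C$ of $\Pi$. In that case $(\Lambda L)(\Pi,y')=\mu(A,B)\,Q(\Pi)$.

- If $C$ is not spanning, it misses $V_0$. Its first set is then a singleton, so all its admissible splits are free. Lemma 14(a) gives $(G\Lambda)(\Pi,y')=\mu(A,B)\,Q(\Pi)$.
- If $C$ is spanning, an admissible split that induces $\{A,B\}$ and is not free has two spanning parts. It contributes zero in Lemma 14(b), so that lemma gives $(G\Lambda)(\Pi,y')=\mu(A,B)\,q(C)=\mu(A,B)\,Q(\Pi)$.

Thus the two matrices agree at every $y'\neq y$.

**The entry $y'=y$.** The row of $\Lambda L$ sums to zero. The row of $G\Lambda$ sums to $(GQ)(\Pi)$, which is zero if there is no spanning block and is nonnegative otherwise, by Lemma 14(c). As all other entries agree, $(G\Lambda)(\Pi,y)\ge(\Lambda L)(\Pi,y)$. ∎

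### E.2 Proof of Claim 17

Constants in this proof depend only on $\beta$. Let $M=\lfloor n/2\rfloor\le n-2$, and let $\rho(a)$ be the $\nu$-probability that $|A|=a$. Then

$$\rho(a)\propto\frac{\Gamma(a+\beta+1)\,\Gamma(n-a+\beta+1)}{a!\,(n-a)!}.$$

So, for $1\le a\le M$, the value $\rho(a)$ is within constant factors of $\rho(1)\,a^\beta$.

Let $\bar g_a$ and $\operatorname{Var}_ag$ be the mean and variance of $g$ over sets of size $a$. Let $\delta_a$ be the mean of $(g(A\cup i)-g(A))^2$ over $|A|=a$ and $i\notin A$. Then

$$\mathcal D(g)=\sum_{a=1}^{n-2}\rho(a)\,(n-a)\,p_a\,\delta_a\ \ge\ c\sum_{a=1}^M\rho(a)\,a\,\delta_a.\tag{11}$$

By invariance under complementation, for any $a_0\le M$,

$$\operatorname{Var}_\nu g\le2\sum_{a=1}^M\rho(a)\Big(\operatorname{Var}_ag+(\bar g_a-\bar g_{a_0})^2\Big).$$

The walk on $a$-sets that exchanges a uniform member with a uniform non-member has spectral gap $n/(a(n-a))$ [9]. An exchange is one addition followed by one removal, so its mean squared effect on $g$ is at most $4\delta_a$. Hence $\operatorname{Var}_ag\le2a\,\delta_a$, and by Eqn. (11) these terms total $O(\mathcal D(g))$.

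For the remaining terms, $(\bar g_{k+1}-\bar g_k)^2\le\delta_k$. By Cauchy–Schwarz,

$$\sum_{a=1}^Ma^\beta(\bar g_a-\bar g_{a_0})^2\le H\sum_{k<M}k^{\beta+1}\delta_k,\qquad H=\sum_{a=1}^Ma^\beta\sum_{\min(a,a_0)\le k<\max(a,a_0)}k^{-\beta-1}.$$

If $\beta<0$, take $a_0=1$. The inner sum is $O(a^{-\beta})$, so $H=O(n)$. If $\beta\ge0$, take $a_0=M$, which gives $H=\sum_{k<M}k^{-\beta-1}\sum_{a\le k}a^\beta\le n$. By Eqn. (11), the remaining terms total $O(n\,\mathcal D(g))$. ∎

### E.3 Proof of Claim 18

Suppose the claim fails. Then the subtrees on any two disjoint sets of leaves are independent. Take $n=4m$ and divide the leaves into $m$ fixed quartets. Let $p>0$ be the probability that a quartet has root split of sizes $2$ and $2$. The probability that none of the $m$ quartets has this shape is then $(1-p)^m$.

Fix an integer $b>6/p$. Consider the ordered partitions $(B_1,\dots,B_b)$ of $[n]$ into nonempty parts that put the leaves of each quartet in four different parts. For large $m$, their number is at least

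$$\tfrac12\big(b(b-1)(b-2)(b-3)\big)^m\ \ge\ \tfrac12\,b^n(1-6/b)^m .$$

For each such partition, consider the event that the root splits off $B_1$, the remaining clade splits off $B_2$, and so on. On this event no quartet has a root split of sizes $2$ and $2$.

By the formula for $\rho$ in Appendix E.2, each of the $b-1$ prescribed split sizes has probability at least $n^{-C}$, with $C=C(\beta)$. Given the sizes, the labels are uniform, and the relevant multinomial coefficient is at most $b^n$. So each event has probability at least $n^{-Cb}\,b^{-n}$. A cladogram belongs to at most $2^{b-1}$ of these events. Therefore

$$(1-p)^m\ \ge\ 2^{-b}\,(4m)^{-Cb}\,(1-6/b)^m,$$

which is false for large $m$. ∎
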